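# How many overlaying convex partitions are needed for piecewise linear approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davydov and Rabarison showed that sums of piecewise linear polynomials with $N$ convex cells in total approximate $f\in W_p^3((0,1)^d)$ in $L_p$ with the order $N^{-6/(2d+1)}$. They used either $d$ partitions adapted to $f$ or $\binom{d+1}2$ fixed partitions. We prove that, for all $d\ge2$ and $1\le p\le\infty$, the least number of convex partitions giving this order on the unit ball of $W_p^3$ lies between $\frac14\log_2d-3$ and $4\lceil\log_2d\rceil$, whether or not the partitions may depend on $f$. More generally, the best exponent on this ball with $n$ partitions is $(3-\delta)/d$, where $16^{-n-2}\le\delta\le2^{2-n/9}$. The limiting order $N^{-3/d}$ requires, and is attained with, a number of partitions proportional to $\log\log N$. The lower bounds allow arbitrary convex cells and arbitrary coefficients. We also give bounds for higher degrees, and for piecewise constants on fixed partitions.

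## 1 Introduction

Throughout, $\Omega=(0,1)^d$ with $d\ge2$, and $1\le p\le\infty$. We write $|\cdot|$ both for volume and for the number of elements of a finite set. A *convex partition* $\Delta$ consists of finitely many disjoint open convex subsets of $\Omega$, its *cells*, whose volumes add up to one. Let $\Pi_k^d$ denote the polynomials of total degree less than $k$. With a system $\mathcal P=\{\Delta^{(1)},\dots,\Delta^{(n)}\}$ of convex partitions we associate its size $|\mathcal P|=\sum_\nu|\Delta^{(\nu)}|$, the space

$$S_k(\mathcal P)=\operatorname{span}\{g\chi_\omega:\ g\in\Pi_k^d,\ \omega\in\Delta^{(\nu)},\ 1\le\nu\le n\},$$

and the error $E_k(f,\mathcal P)_p=\inf_{s\in S_k(\mathcal P)}\|f-s\|_p$.

Let $\mathfrak P_{n,N}$ be the set of systems of at most $n$ convex partitions with $|\mathcal P|\le N$. The worst case errors for adaptive and for fixed systems are

$$\mathcal E_k(n,N)_p=\sup_f\inf_{\mathcal P\in\mathfrak P_{n,N}}E_k(f,\mathcal P)_p,\qquad \mathcal E_k^{\rm fix}(n,N)_p=\inf_{\mathcal P\in\mathfrak P_{n,N}}\sup_fE_k(f,\mathcal P)_p,$$

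where $f$ runs through the unit ball of $W_p^{k+1}(\Omega)$. Clearly $\mathcal E_k\le\mathcal E_k^{\rm fix}$. We denote by $\alpha_k(n,d)$ the supremum of all $\alpha$ such that $\mathcal E_k(n,N)_p=\mathcal O(N^{-\alpha})$ as $N\to\infty$, and define $\alpha_k^{\rm fix}(n,d)$ similarly. Our bounds for these exponents do not depend on $p$.

On one adaptive convex partition, piecewise constants attain the order $N^{-2/(d+1)}$, while piecewise linear polynomials saturate at $N^{-2/d}$; see [3], and [4] for wider function classes. Davydov and Rabarison [5] passed the second barrier by overlaying partitions. They proved that

$$\mathcal E_2(d,N)_p=\mathcal O(N^{-\frac6{2d+1}}),\quad \mathcal E^{\rm fix}_2\big(\tbinom{d+1}2,N\big)_p=\mathcal O(N^{-\frac6{2d+1}}),\quad \mathcal E_1^{\rm fix}(d,N)_p=\mathcal O(N^{-\frac2{d+1}}).\tag{1}$$

In the first two cases they also approximated the gradient with the order $N^{-3/(2d+1)}$. No lower bounds for sums are given in [5].

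Two known results indicate how much room there is in (1). First, fixed systems cannot beat the order $N^{-(k+1)/d}$ of the Kolmogorov widths [10]. Second, a ReLU ridge function is piecewise linear on a partition with two cells. Hence the results of Mao, Siegel and Xu [9] on shallow networks give the order $N^{-3/d}$, up to logarithms, for $d\ge3$ and $p\ge2$. This uses a number of partitions proportional to $N$.

In this paper we study how the order depends on the number of partitions. The main result for piecewise linear polynomials is

$$\frac{3-2^{2-n/9}}d\ \le\ \alpha_2^{\rm fix}(n,d)\ \le\ \alpha_2(n,d)\ \le\ \frac{3-16^{-n-2}}d,\qquad n\ge1,\ d\ge2\tag{2}$$

(Corollary 1). Both numerators are independent of the dimension. Consequently, the number of partitions needed for each of the three estimates in (1) is of order $\log d$ (Corollary 2). For example, if $d=100$, then 24 fixed partitions give better orders for both $f$ and its gradient than those obtained in [5] with 5050 fixed or 100 adaptive partitions. Adaptivity reduces the required number from about $\log d$ to one for piecewise constants, but it saves at most a constant factor for piecewise linear polynomials.

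By (2), no bounded number of convex partitions gives the order $N^{-3/d}$ in any dimension $d\ge2$. The number needed for it is of order $\log\log N$ (Corollary 3). We do not determine the exact exponents $\alpha_k(n,d)$.

For the upper bounds we apply the slicing of macro-cells from [5] to blocks of variables and on several scales. The scales are balanced in a way familiar from sparse grids [2].

The main work is the lower bound, which has to exceed what a count of parameters gives. We show that near a typical point the partitions split into those with fat cells and those with very thin cells. The fat cells can be eliminated by local interpolation. The thin cells are so redundant that a small random sample of them still carries much of the information about $f$, although it has too few coefficients to do so. The idea of random sampling comes from the lower bound of Katz and Trevisan [8] for locally decodable codes.

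Section 2 presents the algorithm and the upper bounds. Section 3 contains four lemmas that are used in Section 4 to prove the lower bound. The two bounds are compared in Section 5.

We use the seminorm $|f|_{W_p^r}=\sum_{|\alpha|=r}\|D^\alpha f\|_p$. As in [5], piecewise polynomials are differentiated cell by cell. By the Bramble–Hilbert lemma [6], for any cube $Q$ of edge length $h$ and $f\in W_p^m(Q)$ there is $g\in\Pi_m^d$ with

$$|f-g|_{W_p^r(Q)}\le C_{d,m}h^{m-r}|f|_{W_p^m(Q)},\qquad0\le r\le m.\tag{3}$$

John's theorem [7] states that a bounded convex set of positive volume in $\mathbb R^d$ contains an open ellipsoid whose closed concentric dilate by the factor $d$ contains the set. Finally, if $g$ is a polynomial of degree at most $m$ and $Z\subset[0,1]^\ell$ has positive measure, then by the Brudnyi–Ganzburg inequality [1],

$$\sup_{[0,1]^\ell}|g|\le(4\ell/|Z|)^m\sup_Z|g|.\tag{4}$$

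## 2 Sums of piecewise polynomials on few fixed partitions

Call linear maps $A_1,\dots,A_q:\mathbb R^d\to\mathbb R^t$ a *$k$-spanning family* if every form (homogeneous polynomial) of degree $k$ on $\mathbb R^d$ can be written as $\sum_\nu g_\nu(A_\nu x)$, with forms $g_\nu$ of degree $k$ on $\mathbb R^t$. The following is a block version of [5, Lemma 2].

**Lemma 1.** *(a) For $k\in\{1,2\}$ and every integer $m\ge2$ there is a $k$-spanning family with $q=m^k$ and $t=\lceil d/m\rceil$.*

*(b) For $k\ge2$ there is a $k$-spanning family with $t\le d/2$ and $q\le q_k$, where $q_2=9$ and $q_k=\binom{4k}k$ for $k\ge3$.*

*Proof.* (a) Pad $x$ with zeros and split it into $m$ blocks of length $t$. For $k=1$ take the maps that send $x$ to its blocks. For $k=2$ add, for each unordered pair of blocks $y,z$, the maps $y+z$ and $y+\operatorname{diag}(1,\dots,t)z$. This makes $m^2$ maps. Modulo forms in $y$ alone or in $z$ alone, the products of the $i$-th and $j$-th components of the two new maps are

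$$y_iz_j+y_jz_i\qquad\text{and}\qquad j\,y_iz_j+i\,y_jz_i.$$

These span all monomials $y_iz_j$.

(b) For $k=2$ use (a) with $m=3$. Let $k\ge3$. If $d\ge2k$, pad $x$ and split it into $4k$ blocks of length $\lfloor d/(2k)\rfloor$. A monomial of degree $k$ involves at most $k$ blocks, so the projections onto all unions of $k$ blocks suffice. If $d<2k$, take $t=1$ and a basis of the forms of degree $k$ that consists of $\binom{d+k-1}k\le q_k$ powers of linear forms. □

**Algorithm 1.** *Take a $k$-spanning family $A_1,\dots,A_q$, integers $0=j_0\le j_1\le\dots\le j_L$ and positive integers $M_1,\dots,M_L$. For $1\le l\le L$ and $1\le\nu\le q$, construct $\Delta^{(l,\nu)}$ as follows. Divide $\Omega$ into cubes $Q$ of edge length $2^{-j_l}$. For each nonzero row of $A_\nu$, cut $Q$ into $M_l$ slices of equal width orthogonal to that row. The cells are the pieces left after all these cuts. Let $\mathcal P$ consist of the $qL$ partitions $\Delta^{(l,\nu)}$. Then $|\mathcal P|\le q\sum_l2^{dj_l}M_l^t$.*

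In this section we write $[f]=|f|_{W_p^k(\Omega)}+|f|_{W_p^{k+1}(\Omega)}$.

**Lemma 2.** *Let $\mathcal P$ be generated by Algorithm 1. For every $f\in W_p^{k+1}(\Omega)$ there is $s\in S_k(\mathcal P)$ such that*

$$|f-s|_{W_p^r(\Omega)}\le C\Big(2^{-(k+1-r)j_L}+\sum_{l=1}^L2^{-j_{l-1}}(2^{j_l}M_l)^{r-k}\Big)[f],\qquad0\le r<k,\tag{5}$$

*where $C$ depends only on $d$, $k$ and the spanning family.*

*Proof.* Let $Q$ be one of the cubes of edge length $2^{-j_l}$, and let $g\in\Pi_{k+1}^d$. Write $g=g_0+\sum_\nu g_\nu\circ A_\nu$ with $g_0\in\Pi_k^d$ and with forms $g_\nu$ that depend linearly on the part of $g$ of degree $k$.

For a cell $\omega\subset Q$ of $\Delta^{(l,\nu)}$, the set $A_\nu\omega$ has diameter at most $C(2^{j_l}M_l)^{-1}$. On $\omega$ replace $g_\nu$ by its Taylor polynomial of degree $k-1$ at a point $y\in A_\nu\omega$. The remainder is $g_\nu(A_\nu x-y)$. Since the derivatives of $g$ of order $k$ are constant, we obtain $s_Q\in S_k(\mathcal P)$, vanishing outside $Q$, with

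$$|g-s_Q|_{W_p^r(Q)}\le C(2^{j_l}M_l)^{r-k}|g|_{W_p^k(Q)},\qquad 0\le r<k.\tag{6}$$

For $l\ge1$ let $f_l$ be the piecewise polynomial given by (3), with $m=k+1$, on the cubes of edge length $2^{-j_l}$. Set $f_0=0$. Then $f_l-f_{l-1}$ is a polynomial of degree at most $k$ on each of these cubes, and

$$|f_l-f_{l-1}|_{W_p^k(\Omega)}\le C2^{-j_{l-1}}[f].$$

Apply (6) to these differences, add up the approximants, and estimate $f-f_L$ by (3). □

**Theorem 1.** *Let $k\ge1$, and let a $k$-spanning family of $q$ maps into $\mathbb R^t$ satisfy $\lambda:=kd/t\ge k+1$. For $L\ge1$ put*

$$\Gamma=\lambda\sum_{l=0}^{L-1}(\lambda-k)^l,\qquad\alpha=\frac{k+1}d\cdot\frac\Gamma{\Gamma+1}.$$

*For every $N$ there is $\mathcal P\in\mathfrak P_{qL,N}$ such that each $f\in W_p^{k+1}(\Omega)$ has an approximant $s\in S_k(\mathcal P)$ with*

$$|f-s|_{W_p^r(\Omega)}\le CN^{-\alpha(1-r/k)}[f],\qquad0\le r<k.\tag{7}$$

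*The constant $C$ depends only on $d$, $k$, $L$ and the family.*

*Proof.* For $z\ge0$ set $u_L=0$ and $u_{l-1}=(\lambda-k)u_l+\lambda z$, so that $u_0=\Gamma z$. Run Algorithm 1 with

$$j_l=\lceil u_0-u_l\rceil,\qquad M_l=\lceil2^{\lambda(u_l+z)/k}\rceil.$$

Since $\lambda t/k=d$, we have $|\mathcal P|\le C_02^{d(\Gamma+1)z}$ with $C_0=qL2^{d+t}$. Choose $z$ so that this bound equals $N$. (If $N<C_0$, use the trivial partition and (3) instead.)

Put $\varepsilon=2^{-(k+1)u_0}=(N/C_0)^{-\alpha}$. The recursion gives $2^{-j_{l-1}}(2^{j_l}M_l)^{-k}\le\varepsilon$. Hence each term of the sum in (5) is at most $\varepsilon^{1-r/k}$. The same bound holds for $2^{-(k+1-r)j_L}$, because $k+1-r\ge(k+1)(1-r/k)$. □

**Theorem 2.** *Let $k\ge2$, $N\ge2$ and $n\ge q_k(1+2\log_2\log_2N)$. Then*

$$\mathcal E_k^{\rm fix}(n,N)_p\le CN^{-(k+1)/d},$$

*where $C$ depends only on $d$ and $k$.*

*Proof.* Use the family of Lemma 1(b). For $J>1$ put $u_l=(2/3)^lJ$, and let $L$ be the first index with $u_L\le1$. Then $L\le1+2\log_2J$. Run Algorithm 1 with $j_l=\lceil J-u_l\rceil$ and $M_l=\lceil2^{(k+7/4)u_l/k}\rceil$. Since $t(k+7/4)/k\le15d/16$, we have

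$$2^{dj_l}M_l^t\le C2^{dJ}2^{-du_l/16},\qquad2^{-j_{l-1}}(2^{j_l}M_l)^{-k}\le2^{-(k+1)J}2^{-u_l/4}.$$

As $u_{L-i}>(3/2)^{i-1}$, the sums of $2^{-du_l/16}$ and of $2^{-u_l/4}$ are bounded independently of $L$. Thus $|\mathcal P|\le C_02^{dJ}$ with some $C_0=C_0(d,k)\ge1$, and (5) gives the error $C2^{-(k+1)J}[f]$. It remains to choose $J$ with $C_02^{dJ}=N$. For $N\le2^dC_0$ the trivial partition suffices. □

## 3 Convex sets and random samples of cells

From now on $c$ and $C$ denote positive constants that depend only on $d$ and $k$ and may change from line to line. We assume that $N$ is sufficiently large in terms of $d$ and $k$, and put

$$\Lambda=\log_2N,\qquad K=\dim\Pi_{k+1}^d.$$

The first two lemmas replace arbitrary convex sets by members of finite families.

**Lemma 3.** *For $0<v\le1$ there is a family $\mathcal F(v)$ of at most $Cv^{-(d+2)}$ convex subsets of $[0,1]^d$, each of volume at least $v$, such that every convex $W\subset[0,1]^d$ with $|W|\ge v$ lies in some $P\in\mathcal F(v)$ with $|P|\le C|W|$.*

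*Proof.* By John's theorem, $W$ lies in a box $\{x:|e_j\cdot(x-z)|\le r_j,\ 1\le j\le d\}$ with orthonormal $e_j$, where $z\in W$, $r_j\le C$ and $cv\le\prod_jr_j\le C|W|$. Round the coordinates of $(e_j,e_j\cdot z)/r_j$ to the nearest integers to obtain $(\xi_j,t_j)\in\mathbb Z^{d+1}$. Then

$$|\xi_j\cdot x-t_j-e_j\cdot(x-z)/r_j|\le d,\qquad x\in[0,1]^d.$$

Therefore

$$P=\{x\in[0,1]^d:\ |\xi_j\cdot x-t_j|\le d+1,\ 1\le j\le d\}$$

contains $W$ and lies in the dilate of the box by the factor $2d+1$.

There are integers $\mu_j\ge0$ with $\|(\xi_j,t_j)\|_\infty\le2^{\mu_j}$ and $\prod_j2^{\mu_j}\le C/v$. The number of such sequences $(\mu_j)$ is at most $(1+\log_2(C/v))^d$, which is bounded by a constant times $1/v$. Each of them allows at most $\prod_j(3\cdot2^{\mu_j})^{d+1}\le Cv^{-(d+1)}$ sets $P$. □

**Lemma 4.** *There is a family $\mathcal G$ of measurable sets with $\log_2|\mathcal G|\le\Lambda^C$ such that every open convex $\omega\subset\Omega$ contains a set $\tilde\omega\in\mathcal G$ with $|\omega\setminus\tilde\omega|\le|\omega|/\Lambda+N^{-2}$.*

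*Proof.* If $|\omega|\le N^{-2}$, take $\tilde\omega=\emptyset$. Otherwise John's theorem gives an affine map $F_0$ with $[-2,2]^d\subset F_0^{-1}\omega\subset[-C,C]^d$. The coefficients of $F_0$ are bounded and its determinant has modulus at least $cN^{-2}$, so the coefficients of $F_0^{-1}$ are $\mathcal O(N^2)$. Rounding the coefficients of $F_0$ to multiples of $N^{-3}$ therefore gives an invertible affine map $F$ with

$$[-1,1]^d\subset F^{-1}\omega\subset[-2C,2C]^d.$$

Let $\tilde\omega$ be the image under $F$ of the union of all cubes of the grid $\Lambda^{-2}\mathbb Z^d$ that lie in $F^{-1}\omega$. The uncovered points of this convex set are within $\sqrt d\,\Lambda^{-2}$ of its boundary, so their measure is $\mathcal O(\Lambda^{-2})$. This gives the required accuracy. There are at most $N^C$ choices of $F$ and at most $2^{C\Lambda^{2d}}$ choices of the union. □

Next we find good interpolation points in any substantial subset of a convex set.

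**Lemma 5.** *There is a constant $C_1=C_1(d,k)$ with the following property. Let $P$ be a bounded convex set of positive volume, and let $A\subset P$ satisfy $|A|\ge|P|/\Lambda$. Then there are $A_1,\dots,A_K\subset A$ with $|A_\mu|\ge\Lambda^{-C_1}|P|$ such that, for any choice of points $x_\mu\in A_\mu$,*

$$\|g\|_{L_\infty(P)}\le\Lambda^{C_1}\max_{1\le\mu\le K}|g(x_\mu)|,\qquad g\in\Pi_{k+1}^d.\tag{8}$$

*Proof.* The statement is affine invariant, so we may assume that $P\subset[0,1]^d$ and $|P|\ge c$. Divide $[0,1]^d$ into $\ell^d$ equal cubes, and call such a cube heavy if $A$ occupies at least the fraction $|A|/2$ of it. The union $Z$ of the heavy cubes has measure at least $|A|/2\ge c/\Lambda$.

Let $V(x_1,\dots,x_K)$ be the Vandermonde determinant for the monomial basis of $\Pi_{k+1}^d$. It is a fixed nonzero polynomial on $[0,1]^{dK}$. By (4), $|V|\ge\Lambda^{-C}$ at some point of $Z^K$, with $C$ independent of $\ell$. Take $\ell=\lceil\Lambda^{C+1}\rceil$. Since $V$ is Lipschitz, $|V|\ge\Lambda^{-C}/2$ on the product of the $K$ heavy cubes that contains this point. Let $A_\mu$ be the intersections of $A$ with these cubes. Then (8) follows from Cramer's rule. □

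The last lemma is a second moment form of the sampling argument in [8].

**Lemma 6.** *Consider $r\ge0$ partitions of $\Omega$, a set $A\subset\Omega$ of positive measure, and numbers $\rho,\zeta\in(0,1)$. For $x\in A$ let $p_1(x)\ge\dots\ge p_r(x)$ be the ratios $|\omega\cap A|/|A|$ for the $r$ cells $\omega$ containing $x$. Assume that $p_j(x)\le\zeta(\rho/2)^j$ for all $j$ and almost all $x\in A$.*

*Select each cell of each partition independently with probability $\rho$, and let $Y$ be the set of points whose $r$ cells are all selected. Then $|A\cap Y|\ge\rho^r|A|/2$ with probability at least $1-4\zeta$.*

*Proof.* The random variable $Z=|A\cap Y|/(\rho^r|A|)$ has mean one. If $\kappa(x,y)$ is the number of partitions in which $x$ and $y$ share a cell, then

$$\mathbb EZ^2=|A|^{-2}\int_A\int_A\rho^{-\kappa(x,y)}\,dy\,dx.$$

Fix $x$ and order its cells as in the statement. If the last of them that contains $y$ is the $j$-th, then $\kappa(x,y)\le j$. Such points $y$ occupy at most the fraction $p_j(x)$ of $A$. Hence $\mathbb EZ^2\le1+\sum_j\rho^{-j}\zeta(\rho/2)^j\le1+\zeta$, and Chebyshev's inequality completes the proof. □

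## 4 Sums of piecewise polynomials on arbitrary convex partitions

**Theorem 3.** *Let $k\ge1$ and $b=2k+12$. There is $N_0=N_0(d,k)$ such that, for all $N\ge N_0$ and all $n\ge1$ with $b^{2n}\le\log_2N$,*

$$\mathcal E_k^{\rm fix}(n,N)_p\ge N^{-(k+1-b^{-n-2})/d}.\tag{9}$$

*If $k\ge2$, then the same lower bound holds for $\mathcal E_k(n,N)_p$.*

*Proof.* We treat two cases together. In the *adaptive case*, $k\ge2$ and every system in $\mathfrak P_{n,N}$ is admissible. In the *fixed case*, only one system, chosen arbitrarily in advance, is admissible. By adding trivial partitions we may assume that an admissible system has exactly $n$ partitions and at most $2N$ cells.

We write $U\lesssim V$ if $U\le\Lambda^CV$. In particular, $2^n\lesssim1$.

**Step 1. A random function.** Put

$$\eta=\frac1b,\qquad\gamma=\frac1{b-3}=\frac1{2k+9},\qquad J=\lceil\Lambda/d\rceil,\qquad a=2^{-J}.$$

For $i=0,\dots,n$ let

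$$T_i=2^{\,d\,b^i\lfloor J/(2b^n)\rfloor},\qquad h_i=aT_i^{1/d}.$$

Then $T_{i+1}=T_i^b$, $h_i\le a^{1/2}$, and

$$T_0\ge2^{-d}N^{1/(2b^n)}\ge2^{\sqrt\Lambda/2-d}.\tag{10}$$

Thus every fixed positive power of $T_0$ exceeds every fixed power of $\Lambda$ for large $N$, uniformly in $n$.

The dyadic cubes in $\Omega$ of edge length $a$ are called *micro-cubes*, and those of edge length $h_i$ are the *cubes of level $i$*. A cube $Q$ of level $i$ contains $T_i$ micro-cubes. Its *core* is the closed cube with the same centre $z_Q$ and edge length $(1-1/\Lambda)h_i$. Choose a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ that equals one on the concentric cube of edge length $1-1/\Lambda$ and satisfies $\|\psi\|_{W_\infty^{k+1}}\lesssim1$.

Equip the forms of degree $k$ with the Euclidean norm of their symmetric coefficient tensors. If $\pi$ is the orthogonal projector onto a subspace of $\mathbb R^d$ of dimension $d'$, then $H\mapsto H\circ\pi$ is an orthogonal projector of rank $\binom{d'+k-1}k$. Take independent standard Gaussian forms $H_Q$, and define

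$$f=\sum_{i=0}^nf_i,\qquad f_i(x)=\sum_{Q\text{ of level }i}h_i^{k+1}\,(\psi H_Q)\Big(\frac{x-z_Q}{h_i}\Big).$$

On the core of a cube $Q$ of level $i$,

$$f_i(x)=h_iH_Q(x-z_Q).\tag{11}$$

There are at most $N$ forms $H_Q$. With probability at least $3/4$ all their norms are at most $\Lambda$, and then $\|f\|_{W_\infty^{k+1}}\lesssim1$.

Put $\varepsilon=a^{k+1}T_0^{\eta/d}$. Call $f$ *approximable* if $\|f-s\|_1\le\varepsilon$ for some admissible $\mathcal P$ and some $s\in S_k(\mathcal P)$. We shall prove that

$$\Pr(f\text{ is approximable})\le1/2.\tag{12}$$

This implies the theorem. Indeed, some realisation of $f$ is then not approximable and satisfies $\|f\|_{W_p^{k+1}}\lesssim1$. Since $\|\cdot\|_1\le\|\cdot\|_p$, (10) shows that the worst case error is

$$\gtrsim\varepsilon\ge cN^{-(k+1-b^{-n-1}/2)/d}.$$

The last power of $N$ exceeds the right-hand side of (9) by a factor of at least $2^{c\sqrt\Lambda}$, which absorbs the powers of $\Lambda$.

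In Steps 2–4 we suppose that $\|f-s\|_1\le\varepsilon$, where $s=\sum_\nu s_\nu$ and $s_\nu$ is a piecewise polynomial of degree less than $k$ on the partition $\Delta^{(\nu)}$ of an admissible system.

**Step 2. Separation of fat and thin cells.** Let $B(x)$ be the micro-cube, and $\omega_\nu(x)$ the cell of $\Delta^{(\nu)}$, that contain $x$. Let $G_0$ be the set of points $x$ such that

- $|f(x)-s(x)|<4\varepsilon$;
- for every $\nu$, the point $x$ belongs to the subset $\tilde\omega_\nu(x)$ of $\omega_\nu(x)$ given by Lemma 4;
- for every $i$, the micro-cube $B(x)$ lies in the core of a cube of level $i$.

These conditions fail on sets of measure at most $1/4$, $n/\Lambda+2/N$ and $C(n+1)/\Lambda$, respectively. Hence $|G_0|\ge1/2$.

For $x\in G_0$ arrange the $n$ numbers $|\omega_\nu(x)\cap B(x)|/a^d$ as $\phi_1(x)\ge\dots\ge\phi_n(x)$, breaking ties by the index $\nu$. Let $i\in\{0,\dots,n\}$ be the largest index for which

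$$\phi_1(x)\cdots\phi_i(x)\ge T_i^{-\gamma},\tag{13}$$

where the empty product equals one. Let $I(x)\subset\{1,\dots,n\}$ index the partitions that supply these $i$ factors. By maximality, for $1\le j\le n-i$,

$$\phi_{i+j}^j\le\phi_{i+1}\cdots\phi_{i+j}<T_{i+j}^{-\gamma}T_i^\gamma=T_i^{-\gamma(b^j-1)}.$$

Since $b^j-1\ge(b-1)j^2$ and $\gamma(b-1)=1+2\gamma$, it follows that

$$\phi_{i+j}(x)\le T_i^{-(1+2\gamma)j},\qquad1\le j\le n-i.\tag{14}$$

Put $\beta=2^{-n-1}$. For some $I$, the set $G=\{x\in G_0:I(x)=I\}$ has measure at least $\beta$. We fix this $I$ and write

$$i=|I|,\quad T=T_i,\quad h=h_i,\quad v=\tfrac18\beta T^{-\gamma},\quad\rho=T^{-1-\eta},\quad m=\lceil\tfrac18\beta h^{-d}\rceil.\tag{15}$$

The numbers $T,h,v,\rho,m$ are determined by the level $i$. We have $m\gtrsim\sqrt N$ and $\rho N\le T^{-\eta}h^{-d}\lesssim T^{-\eta}m$. Thus, for every fixed $C$ and large $N$,

$$\Lambda^C(1+\rho N)\le m.\tag{16}$$

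**Step 3. The fat cells.** Call a micro-cube $B$ rich if $|G\cap B|\ge\beta a^d/2$. At least the fraction $\beta/2$ of all micro-cubes are rich. A micro-cube has $T$ possible positions within a cube of level $i$. Hence there is one position such that, for at least $\beta h^{-d}/2$ cubes $Q$ of level $i$, the micro-cube $B_Q\subset Q$ in that position is rich. Let $\mathcal Q_0$ be the set of these cubes $Q$. By the definition of $G_0$, the chosen position lies in the core.

For $Q\in\mathcal Q_0$ consider the convex sets

$$W=B_Q\cap\bigcap_{\nu\in I}\omega_\nu,\qquad\omega_\nu\in\Delta^{(\nu)}.\tag{17}$$

They partition $B_Q$. The corresponding products $\prod_{\nu\in I}(|\omega_\nu\cap B_Q|/a^d)$ add up to one, so by (13) at most $T^\gamma$ of the sets $W$ meet $G$. The sets with $|G\cap W|<\beta|W|/8$ or $|G\cap W|<va^d$ therefore contain a part of $G$ of measure at most $\beta a^d/4$. As $B_Q$ is rich, one of the sets (17), say $W_Q$, satisfies

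$$|G\cap W_Q|\ge\max\{\beta|W_Q|/8,\ va^d\}.$$

On $W_Q$, the sum $\sum_{\nu\in I}s_\nu$ is a single polynomial in $\Pi_k^d$.

Lemma 3, rescaled to $\overline{B_Q}$, assigns to $W_Q$ a convex set $P_Q\supset W_Q$ with $|P_Q|\le C|W_Q|$. Given $i$ and $B_Q$, the set $P_Q$ belongs to a list that is independent of $f$ and has at most $F$ members, where

$$F\lesssim T^{(d+2)\gamma}\ \text{ in the adaptive case},\qquad F\lesssim T^\gamma\ \text{ in the fixed case}.\tag{18}$$

The first bound is the one in Lemma 3. For the second, note that a fixed system has, over all $I$, at most $2^n/v$ sets (17) of volume at least $va^d$, and one $P_Q$ for each of them suffices.

Since $|G\cap W_Q|\ge c\beta|P_Q|\ge|P_Q|/\Lambda$, Lemma 5 gives sets $A_{Q,1},\dots,A_{Q,K}\subset G\cap W_Q$ with

$$|A_{Q,\mu}|\gtrsim|P_Q|\gtrsim T^{-\gamma}a^d,\tag{19}$$

such that (8) holds for $P_Q$ whenever one point is taken from each of them.

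**Step 4. The thin cells.** Select each cell of the $r=n-i$ partitions $\Delta^{(\nu)}$, $\nu\notin I$, independently with probability $\rho$. Define $Y$ as in Lemma 6, so that $Y=\Omega$ if $r=0$. For $A=A_{Q,\mu}$, (14) and (19) give

$$p_j(x)\lesssim T^\gamma T^{-(1+2\gamma)j}\le\rho^jT^{-(\gamma-\eta)j}.$$

As $\gamma>\eta$, Lemma 6 applies with $\zeta=1/(16K)$. Together with Markov's inequality, it shows that each $Q\in\mathcal Q_0$ satisfies

$$|A_{Q,\mu}\cap Y|\ge\tfrac12\rho^r|A_{Q,\mu}|\quad(1\le\mu\le K),\qquad|P_Q\cap Y|\le4\rho^r|P_Q|\tag{20}$$

with probability at least $1/2$. Hence, with probability at least $1/3$, (20) holds for at least a quarter of the cubes in $\mathcal Q_0$. The probability that more than $8\rho N$ cells are selected is at most $1/4$. We can therefore fix a selection of at most $8\rho N$ cells and a set $\mathcal Q\subset\mathcal Q_0$ of exactly $m$ cubes that satisfy (20).

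Define

$$\tilde Y=\Omega\cap\bigcap_{\nu\notin I}\ \bigcup_{\omega\in\Delta^{(\nu)}\text{ selected}}\tilde\omega,\qquad X=\operatorname{span}\{g\chi_{\tilde\omega}:\ g\in\Pi_k^d,\ \omega\text{ selected}\}.$$

Then $\dim X\le8K\rho N$, and $\sum_{\nu\notin I}s_\nu$ agrees on $\tilde Y$ with an element of $X$. Moreover, $G\cap Y\subset\tilde Y\subset Y$. By (19) and (20),

$$|A_{Q,\mu}\cap\tilde Y|\gtrsim|P_Q\cap\tilde Y|>0,\qquad Q\in\mathcal Q,\quad1\le\mu\le K.\tag{21}$$

**Step 5. Counting.** A *record of level $i$* consists of the following data, with the parameters (15):

- a set $I\subset\{1,\dots,n\}$ with $|I|=i$;
- a position of a micro-cube within the core of a cube of level $i$;
- a list of at most $8\rho N$ pairs $(\nu,\tilde\omega)$ with $\nu\notin I$ and $\tilde\omega\in\mathcal G$;
- a set $\mathcal Q$ of $m$ cubes of level $i$;
- for each $Q\in\mathcal Q$, a set $P_Q$ from the list counted in (18).

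These data determine $\tilde Y$ and $X$, and we require that $|P_Q\cap\tilde Y|>0$ for all $Q\in\mathcal Q$. The set of records is independent of $f$. By Lemma 4 and (16), the number of records of level $i$ is at most

$$2^n\,T\,(n|\mathcal G|+1)^{8\rho N}\binom{h^{-d}}mF^m\le(\Lambda^CF)^m.\tag{22}$$

Here we used $\binom{h^{-d}}m\le(8e/\beta)^m$.

A record $R$ defines a probability measure $\mathbb P_R$ on arrays $\mathbf x=(x_{Q,\mu})_{Q\in\mathcal Q,\,1\le\mu\le K}$: the points are independent, and $x_{Q,\mu}$ is uniform in $P_Q\cap\tilde Y$. We say that $\mathbf x$ *fits* $f$ if

(i) for each $Q\in\mathcal Q$, the points $x_{Q,1},\dots,x_{Q,K}$ satisfy (8) with $P=P_Q$, and

(ii) there are $u\in X$ and polynomials $g_Q\in\Pi_k^d$ such that $|(f-u-g_Q)(x_{Q,\mu})|<4\varepsilon$ for all $Q$ and $\mu$.

For the record constructed in Steps 2–4, every array with $x_{Q,\mu}\in A_{Q,\mu}\cap\tilde Y$ fits $f$. In view of (21), every approximable $f$ thus has a record $R$ with

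$$\mathbb P_R(\mathbf x\text{ fits }f)\ge\Lambda^{-Cm}.\tag{23}$$

**Step 6. A given array rarely fits.** Fix any record of level $i$, and any array of points $x_{Q,\mu}\in P_Q\cap\tilde Y$ that satisfies (i). We estimate the probability, with respect to $f$, that (ii) holds.

Let $d'=\lceil d/2\rceil$. The set $P_Q$ lies in a cube of edge length $a$ and has volume at least $va^d$. The semi-axes $r_1\ge\dots\ge r_d$ of its John ellipsoid therefore satisfy $cva^d\le a^{d'-1}r_{d'}^{\,d-d'+1}$. Since $d-d'+1\ge d/2$,

$$r_{d'}\ge w:=cv^{2/d}a\gtrsim aT^{-2\gamma/d}.$$

Let $\pi_Q$ be the orthogonal projector onto the span of the $d'$ longest axes. Then $P_Q$ contains a $d'$-dimensional ball of radius $w$ parallel to this span. Let $g^*$ denote the part of degree $k$ of a polynomial $g\in\Pi_{k+1}^d$. Rescaling the ball and using the equivalence of norms on $\Pi_{k+1}^{d'}$, we obtain

$$\|g^*\circ\pi_Q\|\le Cw^{-k}\|g\|_{L_\infty(P_Q)}.\tag{24}$$

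By (i), any function $\varphi$ has a unique interpolant $g\in\Pi_{k+1}^d$ at $x_{Q,1},\dots,x_{Q,K}$. Set $\Phi_Q\varphi=g^*\circ\pi_Q$. The linear map $\Phi_Q$ vanishes on $\Pi_k^d$, and by (8), (24) and (11),

$$\|\Phi_Q\varphi\|\lesssim w^{-k}\max_\mu|\varphi(x_{Q,\mu})|,\qquad\Phi_Qf_i=h\,H_Q\circ\pi_Q.$$

Condition on the forms of all levels other than $i$, so that $f'=f-f_i$ is fixed. The vector $\xi=(H_Q\circ\pi_Q)_{Q\in\mathcal Q}$ is standard Gaussian in a space of dimension $Dm$, where $D=\binom{d'+k-1}k$. If (ii) holds, then $\xi$ lies within distance $\delta\sqrt m$ of the fixed affine subspace

$$\big\{\big(h^{-1}\Phi_Q(u-f')\big)_{Q\in\mathcal Q}:\ u\in X\big\},$$

where, since $T_0\le T$,

$$\delta\lesssim\frac\varepsilon{hw^k}\lesssim T^{-\sigma/d},\qquad\sigma:=1-2k\gamma-\eta=9\gamma-\eta>8\gamma.$$

By (16), the codimension $\ell$ of this subspace satisfies $\ell\ge Dm-\dim X\ge m/2$, and also $T^{\dim X}\le2^m$. A ball of radius $\delta\sqrt{2\ell}$ in $\mathbb R^\ell$ has volume at most $(C\delta)^\ell$, and the standard Gaussian density is less than one. Projecting $\xi$ onto the orthogonal complement of the subspace, we conclude that

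$$\Pr(\mathbf x\text{ fits }f)\le(C\delta)^\ell\le\big(\Lambda^CT^{-\sigma D/d}\big)^m.\tag{25}$$

This bound holds trivially for arrays that violate (i).

**Step 7. Conclusion.** Integrate (25) with respect to $\mathbb P_R$. By Fubini's theorem and Markov's inequality, a given record satisfies (23) with probability at most $(\Lambda^CT^{-\sigma D/d})^m$. Summing over all records with the help of (22), and showing the dependence on the level, we get

$$\Pr(f\text{ is approximable})\le\sum_{i=0}^n\big(\Lambda^CF_iT_i^{-\sigma D/d}\big)^{m_i}.\tag{26}$$

In the adaptive case $k\ge2$, so $D\ge\binom{d'+1}2\ge d(d+2)/8$. By (18),

$$F_iT_i^{-\sigma D/d}\lesssim T_i^{-(d+2)(\sigma-8\gamma)/8}.$$

In the fixed case $D\ge d/2$, and (18) gives

$$F_iT_i^{-\sigma D/d}\lesssim T_i^{\gamma-\sigma/2}\le T_i^{-3\gamma}.$$

Both exponents are negative and depend only on $d$ and $k$. By (10), each bracket in (26) is at most $1/\Lambda$ for large $N$. The sum is then at most $(n+1)/\Lambda\le1/2$, which proves (12). □

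The restriction $k\ge2$ in the adaptive case cannot be removed. Indeed, $\alpha_1(1,d)\ge2/(d+1)$ by [3], and this exceeds $(2-14^{-3})/d$ for large $d$. In the proof the restriction enters in Step 7. The cost of describing a fat cell is outweighed by the roughly $d^2$ coefficients of a quadratic form, but not by the $d$ coefficients of a linear form.

## 5 The number of partitions

**Corollary 1.** *For all $k\ge2$, $d\ge2$ and $n\ge1$,*

$$\frac{k+1-2^{2-n/q_k}}d\le\alpha_k^{\rm fix}(n,d)\le\alpha_k(n,d)\le\frac{k+1-(2k+12)^{-n-2}}d.$$

*In particular, (2) holds.*

*Proof.* The last inequality follows from Theorem 3. If $n<q_k$, the first one follows from the order $N^{-k/d}$ of a uniform partition. Otherwise apply Theorem 1 with the family of Lemma 1(b) and $L=\lfloor n/q_k\rfloor$. Then $\lambda\ge2k$, so $\Gamma\ge k2^L$ and

$$k+1-d\alpha=\frac{k+1}{\Gamma+1}\le2^{1-L}\le2^{2-n/q_k}.\qquad\square$$

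**Corollary 2.** *Let $d\ge2$. For each of the three statements*

$$\mathcal E_2(n,N)_p=\mathcal O(N^{-\frac6{2d+1}}),\quad\mathcal E_2^{\rm fix}(n,N)_p=\mathcal O(N^{-\frac6{2d+1}}),\quad\mathcal E_1^{\rm fix}(n,N)_p=\mathcal O(N^{-\frac2{d+1}}),$$

*the least $n$ for which it holds satisfies*

$$\tfrac14\log_2d-3\le n\le4\lceil\log_2d\rceil.$$

*For $k=2$, the approximants on $4\lceil\log_2d\rceil$ fixed partitions can be chosen so that their piecewise gradients approximate $\nabla f$ in $L_p$ with the order $N^{-3/(2d+1)}$.*

*Proof.* By Theorem 3, each of the first two statements implies $16^{-n-2}\le3/(2d+1)$, and the third implies $14^{-n-2}\le2/(d+1)$. In all cases $16^{n+2}\ge d/2$, which gives the lower bound.

For the upper bound put $L=\lceil\log_2d\rceil$ and use Lemma 1(a) with $q=4$. By (7), all the claims follow once we show that $\lambda\ge k+1$ and $\Gamma\ge kd$.

Let $k=2$, so that $t=\lceil d/2\rceil$. If $d$ is even, then $\lambda=4$ and $\Gamma=4(2^L-1)\ge2d$. If $d$ is odd, then $\lambda=4d/(d+1)\ge3$ and $\Gamma=\lambda\Sigma_L$, where $\Sigma_1=1$ and

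$$\Sigma_{l+1}=1+\Big(2-\frac4{d+1}\Big)\Sigma_l\ge\min\Big\{2\Sigma_l,\frac{d+1}2\Big\}.$$

Since $2^L\ge d+1$, we obtain $\Sigma_L\ge(d+1)/2$, and so $\Gamma\ge2d$.

Let $k=1$, so that $t=\lceil d/4\rceil$. If $d\le5$, then $\lambda\ge2$ and $\Gamma\ge2L\ge d$. If $d\ge6$, then $\lambda\ge3$ and $\Gamma\ge3(2^L-1)\ge d$. □

For $d=100$ and $k=2$, already $L=6$ gives $\Gamma=252>2d$. This is the example with 24 partitions mentioned in the introduction.

**Corollary 3.** *Let $k\ge2$ and $d\ge2$, and let $C_0$ be at least the constant in Theorem 2. Denote by $n(N)$ the least $n$ with $\mathcal E_k(n,N)_p\le C_0N^{-(k+1)/d}$. Then, for all sufficiently large $N$,*

$$\frac{\log_2\log_2N}{2\log_2(2k+12)}<n(N)\le\big\lceil q_k(1+2\log_2\log_2N)\big\rceil.$$

*The same is true with $\mathcal E_k^{\rm fix}$ in place of $\mathcal E_k$.*

*Proof.* The upper bound is Theorem 2. If the lower bound fails, then $b^{2n}\le\log_2N$ for $n=n(N)$ and $b=2k+12$. Theorem 3 then gives

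$$N^{(k+1)/d}\,\mathcal E_k(n,N)_p\ge2^{\sqrt{\log_2N}/(b^2d)},$$

which exceeds $C_0$ for large $N$. The argument for fixed systems is identical. □
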